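# Acceleration of the Halpern Algorithm across Spectral Gaps of a Smooth Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be a continuously differentiable nonexpansive mapping on a real Hilbert space that has a fixed point. Suppose that, at every point $x$, the singular values of $I-T'(x)$ avoid $k$ given disjoint intervals $(a_i,b_i)\subset(0,1)$. We assume nothing about the singular subspaces or the modulus of continuity of $T'$. We construct an anchored algorithm that uses only values of $T$ and converges strongly to the fixed point nearest to the initial point. For $0<\varepsilon\le\min_i a_i$, it reduces the residual to $\varepsilon$ times the initial distance to the fixed point set within
$$C^{k+1}\,\frac1\varepsilon\,\prod_{i=1}^k\frac{1+\log(b_i/a_i)}{b_i/a_i}$$
evaluations, where $C$ is an absolute constant. If $I-T$ is the gradient of a convex function, the denominators can be replaced by their square roots. In infinite dimensions, when the intervals are separated by factors of at least two, deterministic methods need this many evaluations even on affine mappings, up to a factor exponential in $k$. In that setting, for fixed $k$, the nonlinear problem therefore has globally the same order of complexity that Krylov methods have on linear problems. A variant that is not told the intervals costs an extra factor $O((1+\log(1/\varepsilon))^2)$.

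**Keywords** conjugate gradient method · fixed point · Halpern algorithm · nonexpansive mapping · oracle complexity · spectral gap

**Mathematics Subject Classification** 47H09 · 47J25 · 65K05 · 90C25 · 90C60

## 1 Introduction

Convex minimization problems, monotone equations, and saddle point problems can all be solved by finding a fixed point of a nonexpansive mapping $T$ [3]. The *Halpern algorithm* [8,23] converges strongly to the fixed point nearest to its initial point. With suitable weights, it reduces the residual $\|x-T(x)\|$ to $\varepsilon$ times the initial distance in $O(1/\varepsilon)$ evaluations of $T$ [13]. No deterministic method does better on all nonexpansive mappings [17], even with access to higher derivatives [9]. A faster method must therefore use some structure of $T$.

Sakurai and Iiduka [20] proposed to accelerate the Halpern algorithm with the ideas of *conjugate gradient methods*. They proved strong convergence and observed a large numerical gain, but gave no rate. Their proposal raises the question of how much of the speed of conjugate gradients is available for a nonlinear mapping.

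On linear problems, much of that speed comes from *gaps in the spectrum*. A Krylov method pays a power of the condition number of each cluster of eigenvalues, but only a logarithm for the empty range between two clusters [5,11]. This gain is invisible to Lipschitz constants, monotonicity constants, and the numerical range. Its proof uses polynomials in one fixed operator, whereas the derivatives of a nonlinear mapping at different points need not commute.

Earlier nonlinear results avoid this difficulty in one of two ways. The spectral analyses in [2,7] are local. The global results in [11,16] concern minimization and assume a fixed orthogonal decomposition of the space. The closest work is that of Kelner et al. [11], who minimize a sum of strongly convex functions acting on mutually orthogonal subspaces. Their algorithm pays the logarithm of the overall condition number for each gap, and their lower bound pays the logarithm of the ratio of the endpoints of that gap.

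Our main contribution is to show that, for a continuously differentiable nonexpansive mapping, gaps that are present at every point suffice by themselves. The derivatives may be nonsymmetric and nonnormal, and their singular subspaces may rotate.

- If the gaps are known, each gap costs only the logarithm of its own ratio, up to a constant factor. The bound holds from every initial point and does not depend on the dimension. The limit is that of the Halpern algorithm (Theorem 3.1).
- If the gaps are unknown, a squared logarithm is lost (Theorem 3.2).
- For separated gaps in infinite dimensions, the first bound is optimal among deterministic methods, up to a constant factor per gap (Theorem 3.3).

For twice continuously differentiable objectives, Corollary 3.1 removes the decomposition assumed in [11] and has the same logarithms as the lower bound given there.

The main new tool is a three-point inequality (Lemma 3.1), which turns a pointwise gap into a global constraint. A gap makes a Cayley transform of $I-T$ an approximate reflection at every point, and the Hadamard–Lévy theorem then makes it a global near-isometry. This use of rigidity is in the spirit of John [10].

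Section 2 fixes the setting and collects the tools. Section 3 states the algorithms and proves the upper and lower bounds. Section 4 gives examples, including one which shows that piecewise smoothness is not enough.

## 2 Mathematical Preliminaries

Throughout, $H$ is a real Hilbert space and $I$ is its identity mapping. The letter $C$ denotes a positive absolute constant whose value may change from line to line.

### 2.1 Fixed point problem

**Problem 2.1** *Let $T\colon H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $x_0\in H$. Using only values of $T$, approximate the metric projection $x^\star:=P_{\mathrm{Fix}(T)}(x_0)$.*

Put $A:=I-T$ and $R:=\|x_0-x^\star\|$. The mapping $A$ is monotone and $2$-Lipschitz. We treat two classes together. Every nonexpansive mapping is *of class $p=1$*. It is *of class $p=2$* if $A$ is the gradient of a convex function.

**Definition 2.1** An interval $(a,b)$ with $0\le a<b\le1$ is a *gap of $T$* if $T$ is continuously Fréchet differentiable and, for every $x\in H$, the spectrum of $(A'(x)^*A'(x))^{1/2}$ does not meet $(a,b)$.

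For disjoint intervals $(a_1,b_1),\dots,(a_k,b_k)$ in $(0,1)$ and $\varepsilon\in(0,1]$, define
$$\Phi_p(\varepsilon):=\frac1{\varepsilon^{1/p}}\prod_{i=1}^k\frac{1+\log r_i(\varepsilon)}{r_i(\varepsilon)^{1/p}},\qquad r_i(\varepsilon):=\frac{\max\{b_i,\varepsilon\}}{\max\{a_i,\varepsilon\}}.\tag{1}$$
This continuous function is proportional to $1+\log(b_i/\varepsilon)$ on $(a_i,b_i)$, and to $\varepsilon^{-1/p}$ on each complementary interval. Hence $\Phi_p(\varepsilon)$ is nonincreasing and $\varepsilon\Phi_p(\varepsilon)$ is nondecreasing.

For $\mu\ge0$, let
$$\mathcal B_\mu:=\{A+\mu I-c\colon c\in H\}.$$
If $\mu>0$, each $B\in\mathcal B_\mu$ is $\mu$-strongly monotone. It has exactly one zero, namely the fixed point of the contraction $(T+c)/(1+\mu)$. For $F\in\mathcal B_\tau$ with $\tau\geq 0$ and for $s>0$, we write $J_s^F(y)$ for the zero of $F+s(I-y)$.

**Proposition 2.1** *Let $\bar y:=J_s^F(y)$ and $v:=F(\bar y)=s(y-\bar y)$. Then:*

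(i) $\|v\|^2+\|v-F(y)\|^2\le\|F(y)\|^2$.

(ii) *If $F(z)=0$, then $\|y-\bar y\|^2+\|\bar y-z\|^2\le\|y-z\|^2$.*

*Proof* Monotonicity gives $\langle F(y)-v,v\rangle\ge0$ and $\langle y-\bar y,\bar y-z\rangle\ge0$. □

### 2.2 The Halpern algorithm and our algorithm

The Halpern algorithm is
$$x_{n+1}:=\alpha_nx_0+(1-\alpha_n)T(x_n).$$
With $\alpha_n=\mu/(1+\mu)$, this is one contraction step toward $J_\mu^A(x_0)$. Thus the algorithm follows the curve $\mu\mapsto J_\mu^A(x_0)$ as $\mu\downarrow0$. We follow the same curve, but solve its defining equations faster.

A *level* is a number in $\{1,1/2,1/4,\dots\}$. For a level $\mu$, a *$\mu$-solver* takes $B\in\mathcal B_\mu$ and $y\in H$ and returns a point $y'$, together with $T(y')$, such that
$$\|B(y')\|\le\frac\mu3\|y'-y\|.\tag{2}$$
This condition can be tested. If $z$ is the zero of $B$, then (2) and the triangle inequality give
$$\|y'-y\|\le\frac32\|y-z\|,\qquad\mu\|y'-z\|\le\|B(y')\|\le\frac\mu2\|y-z\|.\tag{3}$$
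Conversely, (2) follows from
$$\|B(y')\|\le\frac\mu4\|y-z\|,\tag{4}$$
since (4) implies $\|y'-y\|\ge\frac34\|y-z\|$.

For $\mu=1$, the mapping $B$ is $3$-Lipschitz, so four Halpern steps $y\mapsto(T(y)+c)/2$ give (4). With the evaluation at the output, this *basic solver* uses five evaluations.

We will use two classical results.

**Proposition 2.2** (Browder [4], Halpern [8]) *In Problem 2.1, $J_\mu^A(x_0)$ converges strongly to $x^\star$ as $\mu\downarrow0$.*

**Proposition 2.3** (Hadamard–Lévy; see [18]) *Let $N\colon H\to H$ be continuously differentiable. Suppose that $N'(\xi)$ is invertible with $\|N'(\xi)^{-1}\|\le M$ for all $\xi\in H$. Then $N$ is bijective and $N^{-1}$ is $M$-Lipschitz.*

## 3 Acceleration of the Halpern Algorithm

The construction uses two absolute constants, a number $K\ge1$ and an integer $m\ge2$. They are fixed in the proof of Lemma 3.4.

Let $\mu<\lambda$ be levels, put $\ell:=\lambda-\mu$, and suppose that a $\lambda$-solver is available. Let $B\in\mathcal B_\mu$. For $u\in H$, define $Q(u)$ by applying the $\lambda$-solver $m$ times in succession to the fixed operator $B+\ell(I-u)\in\mathcal B_\lambda$, starting from $u$. Thus $Q$ is an inexact proximal step.

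The following two procedures pass from level $\lambda$ to level $\mu$. Both take $(B,y)$ as input.

**Procedure $\mathrm{Gap}(\lambda,\mu)$** *Put $d:=\log_2(\lambda/\mu)$. Compute*
$$y_1:=Q^d(y),\qquad y_2:=y_1+\frac\lambda\mu\bigl(Q(y_1)-y_1\bigr),$$
*and return $y':=Q^d(y_2)$.*

**Procedure $\mathrm{Band}(\lambda,\mu)$**

*Step 0. Put $t_*:=\lceil50(\lambda/\mu)^{1/p}\rceil$ and $w_0:=y_0:=y$. Let $(\theta_t,\gamma_t):=(1,1)$ if $p=1$, and $(\theta_t,\gamma_t):=(t/2,\,2/(t+1))$ if $p=2$.*

*Step 1. For $t=1,\dots,t_*$, compute*
$$u_t:=(1-\gamma_t)y_{t-1}+\gamma_tw_{t-1},\qquad y_t:=Q(u_t),\qquad w_t:=w_{t-1}-\frac{\theta_t}\ell B(y_t).$$
*Let $\tilde y$ be the mean of $y_1,\dots,y_{t_*}$ if $p=1$, and let $\tilde y:=y_{t_*}$ if $p=2$.*

*Step 2. Return the output of $\mathrm{Band}(\lambda,2\mu)$ on $(B+\mu(I-\tilde y),\tilde y)$. Here $\mathrm{Band}(\lambda,\lambda)$ means the given $\lambda$-solver.*

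The pattern of many short steps and one long step in the first procedure goes back to projective integration [6] and is used in [11,16]. The second procedure combines hybrid proximal extragradient steps [14,21] with recursive regularization [1,12].

A *chain for $\mu$* is a sequence of levels $1=\lambda_0>\dots>\lambda_r=\mu$ in which each link $(\lambda_{j-1},\lambda_j)$ is labeled Gap or Band. Nesting the corresponding procedures over the basic solver gives a procedure at level $\mu$. The number of evaluations it makes is known in advance and is called the *cost* of the chain. The cost is five times the product of the numbers of calls made by the links. A Gap link $(\lambda,\mu)$ *fits* an interval $(a,b)$ if
$$Ka\le\mu<\lambda\le b/K.\tag{5}$$

**Algorithm 3.1** (known gaps)

*Step 0. Take $x_0$, $p$, and the intervals $(a_i,b_i)$. For each level $\mu$, let $c(\mu)$ be the least cost of a chain for $\mu$ in which every Gap link fits one of the intervals. Put $n:=1$.*

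*Step 1. Let $\mu_n$ be the smallest level with $c(\mu_n)\le5\cdot2^n$. Run a chain attaining $c(\mu_n)$ on $(A+\mu_n(I-x_0),x_{n-1})$, and call the output $x_n$. Increase $n$ by one and repeat Step 1.*

A link of ratio $2^d$ makes at least $1+d$ calls. Hence $c(\mu)\to\infty$ as $\mu\to0$, and $\mu_n$ is well defined. The sequence $(\mu_n)$ is nonincreasing and tends to zero.

**Algorithm 3.2** (unknown gaps)

*Step 0. Take $x_0$ and $p$. Start an empty list of rejected Gap links, and put $n:=1$.*

*Step 1. Put $\mu_n:=2^{-n}$. Choose a cheapest chain for $\mu_n$ with no rejected Gap link, and run it on $(A+\mu_n(I-x_0),x_{n-1})$. Whenever a call to a Gap procedure returns, test (2) for that call.*

*Step 2. At the first failed test, abandon the run, reject that link, and repeat Step 1. If no test fails, call the output $x_n$, increase $n$ by one, and go to Step 1.*

**Assumption 3.1** *The mapping $T$ in Problem 2.1 is of class $p\in\{1,2\}$, and $(a_1,b_1),\dots,(a_k,b_k)$ are disjoint gaps of $T$. The case $k=0$ is allowed and requires no differentiability.*

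We say that an algorithm *reaches accuracy $\varepsilon$ within $S$ evaluations* if it computes some $x_n$ using at most $S$ evaluations in total, and $\|x_j-T(x_j)\|\le\varepsilon R$ for all $j\ge n$.

**Theorem 3.1** *Under Assumption 3.1, the sequence generated by Algorithm 3.1 converges strongly to $P_{\mathrm{Fix}(T)}(x_0)$. For every $\varepsilon\in(0,1]$, the algorithm reaches accuracy $\varepsilon$ within $C^{k+1}\Phi_p(\varepsilon)$ evaluations.*

**Theorem 3.2** *For every $T$ of class $p$ in Problem 2.1, the sequence generated by Algorithm 3.2 converges strongly to $P_{\mathrm{Fix}(T)}(x_0)$. For every family of gaps satisfying Assumption 3.1 and every $\varepsilon\in(0,1]$, the algorithm reaches accuracy $\varepsilon$ within $C^{k+1}\Phi_p(\varepsilon)(1+\log(1/\varepsilon))^2$ evaluations.*

For the lower bound, a *deterministic method with $n$ evaluations* chooses query points $y_0,\dots,y_{n-1}$ and an output $y_n$. Each of these may be any function of $x_0$ and the earlier values of $T$.

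**Theorem 3.3** *Let $H$ be infinite-dimensional, $p\in\{1,2\}$, and $\varepsilon\in(0,1]$. Let the intervals $(a_i,b_i)\subset(0,1)$ satisfy $b_{i+1}\le a_i/2$ for $1\le i<k$. Suppose that a deterministic method with $n$ evaluations guarantees $\|y_n-T(y_n)\|\le\varepsilon R$ for every affine $T$ satisfying Assumption 3.1. Then*
$$n+1\ge C^{-(k+1)}\Phi_p(\varepsilon).$$

For $k=0$ and $p=1$, Theorem 3.1 recovers the limit and the $O(1/\varepsilon)$ complexity of the Halpern algorithm. With one gap $(a,1/2)$ and $\varepsilon\le a$, the complexity falls to $O((a/\varepsilon)\log(1/a))$. For smooth minimization, we obtain the following.

**Corollary 3.1** *Let $f\colon H\to\mathbb R$ be twice continuously differentiable. Suppose that the spectrum of $\nabla^2f(x)$ lies in $\bigcup_{i=1}^k[s_i,t_i]$ for every $x$, where $0<s_1\le t_1<s_2\le\dots\le t_k$ are known. For $\varepsilon\in(0,1]$, the distance to the minimizer can be reduced by the factor $\varepsilon$ using at most*
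$$C^{k+1}\Bigl(1+\log\frac1\varepsilon\Bigr)\prod_{i=1}^k\sqrt{\frac{t_i}{s_i}}\ \prod_{i=1}^{k-1}\Bigl(1+\log\frac{s_{i+1}}{t_i}\Bigr)$$
*gradient evaluations.*

*Proof* Scale $f$ so that $t_k=1$. Then $T:=I-\nabla f$ is of class $2$ and has the gaps $(0,s_1)$ and $(t_i,s_{i+1})$. Apply Theorem 3.1 with accuracy $s_1\varepsilon$, and use $s_1\|x-x^\star\|\le\|\nabla f(x)\|$. □

### 3.1 Proof of Theorem 3.1

We begin with the three-point inequality. It is the only place where differentiability is used.

**Lemma 3.1** *Let $(a,b)$ be a gap of $T$. For all $y,y_1,y_2\in H$,*
$$|\langle A(y_1)-A(y),y_2-y\rangle|\le C\sum_{j=1}^2\Bigl(a\|y_j-y\|^2+\frac1b\|A(y_j)-A(y)\|^2\Bigr).\tag{6}$$

*Proof* We may assume $a>0$, since the case $a=0$ follows by taking a limit. Put
$$\lambda:=\sqrt{ab},\qquad\delta:=\sqrt{a/b},\qquad N:=(\lambda I-A)\circ(\lambda I+A)^{-1}.$$
By monotonicity, $N$ is nonexpansive. The bijection $\lambda I+A$ has an invertible derivative everywhere, so $N$ is continuously differentiable.

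(i) *Each derivative of $N$ is close to an orthogonal reflection.* Fix $x$ and put $L:=A'(x)$, which is a monotone linear operator. Let $P$ be the spectral projection of $(L^*L)^{1/2}$ for $[0,a]$. For $h\in H$, write $h_1:=Ph$ and $h_2:=h-h_1$. The gap gives
$$\|Lh_1\|\le a\|h_1\|,\qquad b\|h_2\|\le\|Lh_2\|\le\|Lh\|.$$
Let $g$ be a unit vector in the range of $P$. The Cauchy–Schwarz inequality for the positive semidefinite operator $L+L^*$ gives
$$|\langle Lh_2,g\rangle+\langle Lg,h_2\rangle|\le2\sqrt{\langle Lg,g\rangle\langle Lh_2,h_2\rangle}\le2\delta\|Lh_2\|.$$
Since $|\langle Lg,h_2\rangle|\le\delta^2\|Lh_2\|$, it follows that $\|PLh_2\|\le3\delta\|Lh\|$.

Every $\xi\in H$ has the form $\xi=\lambda h+Lh$, and monotonicity gives $\lambda\|h\|\le\|\xi\|$ and $\|Lh\|\le\|\xi\|$. The derivative $N'$ at $\lambda x+A(x)$ satisfies $N'\xi=2\lambda h-\xi$. Therefore
$$N'\xi-(2P-I)\xi=2(\lambda h_2-PLh_1-PLh_2).$$
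The three terms in parentheses have norms at most $\delta\|\xi\|$, $\delta\|\xi\|$, and $3\delta\|\xi\|$. Hence, at every point,
$$\|N'-(2P-I)\|\le10\delta,\qquad\|N'-(N')^*\|\le20\delta.\tag{7}$$
The projection $P$ may depend on the point.

(ii) *$N$ is globally close to an isometry.* If $\delta\le1/20$, then (7) shows that $N'$ is everywhere invertible with $\|(N')^{-1}\|\le(1-10\delta)^{-1}$. Proposition 2.3 yields
$$0\le\|\xi-\xi'\|^2-\|N(\xi)-N(\xi')\|^2\le20\delta\|\xi-\xi'\|^2\qquad(\xi,\xi'\in H).\tag{8}$$
If $\delta>1/20$, then (8) follows from nonexpansivity alone.

(iii) *The increments of $N$ are almost symmetric.* Translate the argument and the value of $N$ so that the point corresponding to $y$ is $\xi_0:=0$, with value $\zeta_0:=0$. For $j=1,2$, put
$$\xi_j:=\lambda(y_j-y)+(A(y_j)-A(y)),\qquad\zeta_j:=N(\xi_j)=\lambda(y_j-y)-(A(y_j)-A(y)),$$
and let $\rho:=\max\{\|\xi_1\|,\|\xi_2\|\}$. Polarization and (8) give
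$$|\langle\xi_1,\xi_2\rangle-\langle\zeta_1,\zeta_2\rangle|\le C\delta\rho^2.\tag{9}$$

We next use a broken path, as in the usual proof of the interpolation inequality for smooth functions (cf. [22]). Given $i,j\in\{0,1,2\}$, put $u:=\xi_j-\xi_i$, $w:=\zeta_j-\zeta_i$, and $e_\pm:=(u\pm w)/2$. Join $\xi_i$ to $\xi_j$ by two segments through $\xi_i+e_+$. Since $N$ is nonexpansive, its line integral along this path is at most
$$\langle\zeta_i,e_+\rangle+\frac{\|e_+\|^2}2+\langle\zeta_j,e_-\rangle+\frac{\|e_-\|^2}2=\frac12\langle\zeta_i+\zeta_j,u\rangle+\frac14\bigl(\|u\|^2-\|w\|^2\bigr).$$
The paths for $(i,j)=(0,1),(1,2),(2,0)$ form a closed hexagon $\Gamma$. Adding the three estimates and using (8), we obtain
$$\oint_\Gamma\langle N(\xi),d\xi\rangle\le\frac12\bigl(\langle\zeta_1,\xi_2\rangle-\langle\zeta_2,\xi_1\rangle\bigr)+C\delta\rho^2.$$

By Green's formula and (7), the integral around a triangle with vertices $0,\xi,\xi'$ has absolute value at most $10\delta\|\xi\|\|\xi'\|$. All vertices of $\Gamma$ have norm at most $3\rho$. Joining them to $0$ shows that the integral around $\Gamma$ is at least $-C\delta\rho^2$. The same argument applies with the indices $1$ and $2$ exchanged, so
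$$|\langle\zeta_1,\xi_2\rangle-\langle\zeta_2,\xi_1\rangle|\le C\delta\rho^2.\tag{10}$$

By (9) and (10),
$$4\lambda|\langle A(y_1)-A(y),y_2-y\rangle|=|\langle\xi_1-\zeta_1,\xi_2+\zeta_2\rangle|\le C\delta\rho^2.$$
Since $\delta/\lambda=1/b$ and $\|\xi_j\|^2\le2ab\|y_j-y\|^2+2\|A(y_j)-A(y)\|^2$, inequality (6) follows. □

The next lemma says that the residual is almost constant along the part of a resolvent curve that lies well inside a gap.

**Lemma 3.2** *There is an absolute constant $C_0\ge1$ with the following property. Let $(a,b)$ be a gap of $T$, let $F\in\mathcal B_\tau$ with $\tau\ge0$, and let $y\in H$. Put $v_s:=s(y-J_s^F(y))$. Then*
$$\|v_s-v_t\|\le C_0\Bigl(\sqrt{\frac{a+\tau}s}+\sqrt{\frac tb}\Bigr)\|F(y)\|\qquad(0<s\le t).$$

*Proof* Monotonicity gives $\|A(x)-A(y)\|\le\|F(x)-F(y)\|$ for all $x$. Hence (6) holds for $F$, with $a+\tau$ in place of $a$.

Put $g:=F(y)$, and suppose first that $s\le t\le2s$. For $\sigma,\sigma'\in\{s,t\}$, apply this version of (6) with $y_1=J_\sigma^F(y)$ and $y_2=J_{\sigma'}^F(y)$. By Proposition 2.1(i), $\|y_j-y\|\le\|g\|/s$ and $\|F(y_j)-g\|\le\|g\|$. Multiplying by $\sigma'\le2s$ gives
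$$|\langle v_\sigma-g,v_{\sigma'}\rangle|\le C\Bigl(\frac{a+\tau}s+\frac sb\Bigr)\|g\|^2.$$
The quantity $\|v_s-v_t\|^2=\langle(v_s-g)-(v_t-g),v_s-v_t\rangle$ is a signed sum of four such terms. Thus
$$\|v_s-v_t\|\le C\Bigl(\sqrt{\frac{a+\tau}s}+\sqrt{\frac sb}\Bigr)\|g\|.$$
For general $t$, divide $[s,t]$ at $2s,4s,\dots$ and sum the two geometric series. □

We now record the properties of $Q$. Let $z$ be the zero of $B\in\mathcal B_\mu$, put $\eta:=2^{-m}\le1/4$, and write $\bar u:=J_\ell^B(u)$. Applying (3) $m$ times at level $\lambda$ gives
$$\lambda\|Q(u)-\bar u\|\le\|B(Q(u))+\ell(Q(u)-u)\|\le\eta\lambda\|u-\bar u\|.\tag{11}$$
Since $\lambda\le2\ell$, inequality (11) and Proposition 2.1(ii) imply
$$\|B(Q(u))\|\le2\ell\|u-\bar u\|,\qquad\|Q(u)-z\|\le\|u-z\|+\eta\|u-\bar u\|.\tag{12}$$
Moreover, $\|Q(u)-u\|\ge(1-\eta)\|u-\bar u\|$, so the middle term of (11) is at most $\ell\|Q(u)-u\|$. Squaring gives
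$$\langle B(Q(u)),Q(u)-u\rangle\le-\frac1{2\ell}\|B(Q(u))\|^2.\tag{13}$$

**Lemma 3.3** *Let $T$ be of class $p$. The procedure $\mathrm{Band}(\lambda,\mu)$ makes at most $C(\lambda/\mu)^{1/p}$ calls at level $\lambda$. If these calls satisfy (2), then so does its output.*

*Proof* The number of calls is $1+m\sum_\nu\lceil50(\lambda/\nu)^{1/p}\rceil$, where $\nu$ runs over the levels in $[\mu,\lambda)$. This is at most $C(\lambda/\mu)^{1/p}$.

Put $v_t:=B(y_t)$ and
$$\Delta_t:=\frac\ell2\bigl(\|w_{t-1}-z\|^2-\|w_t-z\|^2\bigr)=\theta_t\langle v_t,w_{t-1}-z\rangle-\frac{\theta_t^2}{2\ell}\|v_t\|^2.$$
If $p=1$, then $u_t=w_{t-1}$, and (13) gives
$$\mu\|y_t-z\|^2\le\langle v_t,y_t-z\rangle\le\Delta_t.$$
Summation and convexity yield $\|\tilde y-z\|^2\le\ell\|y-z\|^2/(2\mu t_*)$.

If $p=2$, write $B=\nabla\psi$, where $\psi$ is $\mu$-strongly convex and $\psi(z)=0$. Put $\sigma_t:=t(t+1)/4$. Then $\sigma_t-\sigma_{t-1}=\theta_t=\gamma_t\sigma_t$ and $\theta_t^2\le\sigma_t$. Convexity and (13) give
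$$\begin{aligned}\sigma_t\psi(y_t)-\sigma_{t-1}\psi(y_{t-1})&\le\langle v_t,\sigma_ty_t-\sigma_{t-1}y_{t-1}-\theta_tz\rangle\\&=\sigma_t\langle v_t,y_t-u_t\rangle+\theta_t\langle v_t,w_{t-1}-z\rangle\le\Delta_t.\end{aligned}$$
Summation and strong convexity yield $\|\tilde y-z\|^2\le4\ell\|y-z\|^2/(\mu t_*^2)$.

In both cases, $\|\tilde y-z\|\le\|y-z\|/10$. By induction on $\lambda/\mu$, the call in Step 2 satisfies (2) at level $2\mu$. By (3) and Proposition 2.1(ii), its output $y'$ satisfies
$$\|y'-\tilde y\|\le\frac32\|\tilde y-J_\mu^B(\tilde y)\|\le\frac32\|\tilde y-z\|.$$
Consequently,
$$\|B(y')\|\le\Bigl(\frac{2\mu}3+\mu\Bigr)\|y'-\tilde y\|\le\frac{5\mu}2\|\tilde y-z\|\le\frac\mu4\|y-z\|,$$
which is (4). □

**Lemma 3.4** *The absolute constants $K$ and $m$ can be chosen so that the following holds. Suppose that $(\lambda,\mu)$ fits a gap of $T$. If the $m(2\log_2(\lambda/\mu)+1)$ calls made by $\mathrm{Gap}(\lambda,\mu)$ at level $\lambda$ satisfy (2), then so does its output.*

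*Proof* Put $K_1:=144C_0^2$ and $K_2:=4+8K_1$. Choose $K\ge K_1$ and $m\ge2$ such that
$$\frac{2C_0}{\sqrt K}+\eta\le\frac1{4K_2^2}.\tag{14}$$

(i) *The short steps turn a small distance into a small residual.* We first show that
$$\ell\|u-\bar u\|\le K_1\mu\|u-z\|+\frac14\|B(u)\|\qquad(u\in H).\tag{15}$$
If $\ell\le K_1\mu$, this follows from Proposition 2.1(ii). Otherwise, apply Lemma 3.2 at $u$ with $F=B$, $\tau=\mu$, $s=K_1\mu$, and $t=\ell$. By (5),
$$\|v_\ell-v_s\|\le C_0\bigl(\sqrt{2/K_1}+\sqrt{1/K}\bigr)\|B(u)\|\le\frac14\|B(u)\|.$$
Proposition 2.1(ii) gives $\|v_s\|\le K_1\mu\|u-z\|$, and (15) follows.

Fix $u$, and put $u_t:=Q^t(u)$, $D:=\|u-z\|$, and $\rho_t:=\ell\|u_t-\bar u_t\|$. Then $\rho_0\le\ell D$. By (12) and (15), for $t\ge1$,
$$\|u_t-z\|\le\|u_{t-1}-z\|+\frac\eta\ell\rho_{t-1},\qquad\rho_t\le K_1\mu\|u_t-z\|+\frac12\rho_{t-1}.$$
We claim that
$$\rho_t\le(2^{-t}\ell+4K_1\mu)D\qquad(0\le t<d).\tag{16}$$
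This holds for $t=0$. Suppose that it holds for all indices below $t$. Since $\ell/\mu=2^d-1\ge d$, the first recursion and (14) give
$$\|u_t-z\|\le D+\eta(2+4K_1)D\le2D.$$
The second recursion then gives (16) for $t$.

Using (12), (16), and $2^{-(d-1)}\ell\le2\mu$, we conclude that
$$\|B(Q^d(u))\|\le2\rho_{d-1}\le K_2\mu\|u-z\|.\tag{17}$$

(ii) *The long step turns a small residual into a much smaller distance.* Apply Lemma 3.2 at $y_1$ to
$$F:=B-\mu(I-y_1)\in\mathcal B_0.$$
Here $F(y_1)=B(y_1)$, $J_\mu^F(y_1)=z$, and $J_\lambda^F(y_1)=\bar y_1$. Thus $v_\mu=\mu(y_1-z)$ and $v_\lambda=\lambda(y_1-\bar y_1)$, and the definition of $y_2$ gives
$$\mu(y_2-z)=v_\mu-v_\lambda+\lambda(Q(y_1)-\bar y_1).$$
By (11) and Proposition 2.1(i), the last term has norm at most $\eta\|v_\lambda\|\le\eta\|B(y_1)\|$. Lemma 3.2, (5), and (14) now give
$$\mu\|y_2-z\|\le\Bigl(\frac{2C_0}{\sqrt K}+\eta\Bigr)\|B(y_1)\|\le\frac{\|B(y_1)\|}{4K_2^2}.$$

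Finally, apply (17) with $u=y_2$ and with $u=y$:
$$\|B(y')\|\le K_2\mu\|y_2-z\|\le\frac{\|B(y_1)\|}{4K_2}\le\frac\mu4\|y-z\|.$$
This is (4). □

**Lemma 3.5** *For every level $\mu$, we have $c(\mu)\le C^{k+1}\Phi_p(\mu)$.*

*Proof* Write $r_i:=r_i(\mu)$, and let $\mathcal I:=\{i\colon r_i\ge8K^2\}$. For $i\in\mathcal I$, let $\lambda_i^+$ be the largest level not exceeding $b_i/K$, and let $\lambda_i^-$ be the smallest level not below $K\max\{a_i,\mu\}$. Then
$$2\le\frac{r_i}{4K^2}\le\frac{\lambda_i^+}{\lambda_i^-}\le r_i,$$
and $(\lambda_i^+,\lambda_i^-)$ fits $(a_i,b_i)$. Use these pairs as Gap links, and complete the chain with at most $k+1$ Band links. Its cost is at most
$$C^{k+1}\mu^{-1/p}\prod_{i\in\mathcal I}\frac{1+\log r_i}{r_i^{1/p}}.$$
Each factor of (1) with $i\notin\mathcal I$ is at least $1/(8K^2)$, so the assertion follows. □

**Lemma 3.6** *Let $(\mu_n)$ be levels tending to zero. Suppose that each $x_n$ $(n\ge1)$ satisfies (2) for the input $(A+\mu_n(I-x_0),x_{n-1})$. Then $x_n\to x^\star$ strongly, and $\|A(x_n)\|\le3\mu_nR$.*

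*Proof* Put $z_0:=x_0$ and $z_n:=J_{\mu_n}^A(x_0)$. By Proposition 2.1(ii), all $z_n$ lie in the ball having the segment $[x_0,x^\star]$ as a diameter. Hence $\|z_n-z_{n-1}\|\le R$. By Proposition 2.2, $z_n\to x^\star$.

For $e_n:=\|x_n-z_n\|$, inequality (3) gives
$$e_n\le\frac12\bigl(e_{n-1}+\|z_n-z_{n-1}\|\bigr),\qquad e_0=0.$$
Thus $e_n\le R$ and $e_n\to0$, which proves strong convergence. Using (3) again,
$$\|A(x_n)\|\le\frac{\mu_n}2\|x_{n-1}-z_n\|+\mu_n\|x_n-x_0\|\le3\mu_nR.\qquad\square$$

*Proof of Theorem 3.1* By Lemmas 3.3 and 3.4, every chain used by Algorithm 3.1 is a solver. Lemma 3.6 therefore gives strong convergence.

Given $\varepsilon$, choose a level $\mu\in(\varepsilon/6,\varepsilon/3]$, and let $n\ge1$ be the first index with $5\cdot2^n\ge c(\mu)$. For $j\ge n$, we have $\mu_j\le\mu$, and so $\|A(x_j)\|\le\varepsilon R$. The number of evaluations used to compute $x_n$ is at most $5\cdot2^{n+1}\le4c(\mu)$. The theorem follows from Lemma 3.5 and $\Phi_p(\mu)\le6\Phi_p(\varepsilon)$. □

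### 3.2 Proof of Theorem 3.2

Consider one run, and order its calls by their completion times. Every call completed before the first failed test satisfies (2). Indeed, the basic solver always does, Gap calls have been tested, and Band calls do by Lemma 3.3 and induction. It follows from Lemma 3.4 that a link which fits a gap of $T$ is never rejected.

Only $n(n+1)/2$ Gap links have both endpoints in $\{1,\dots,2^{-n}\}$, and a chain without Gap links is always available. Hence $x_n$ is obtained after at most $n+n(n+1)/2$ runs in total. Every accepted output satisfies (2), so Lemma 3.6 gives strong convergence and $\|A(x_n)\|\le3\cdot2^{-n}R$.

Now fix any family of gaps satisfying Assumption 3.1. The chains constructed in Lemma 3.5 remain available throughout. Since the algorithm chooses a cheapest available chain, every run up to the computation of $x_n$ costs at most $C^{k+1}\Phi_p(2^{-n})$. Taking $2^{-n}\in(\varepsilon/6,\varepsilon/3]$ proves the bound. □

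### 3.3 Proof of Theorem 3.3

We use the resisting oracle argument for linear equations [15], followed by potential theory [5,19]. For real spectra, this is the approach of [11].

(i) *Reduction to polynomials.* Let
$$E:=\Bigl\{z\in\mathbb C\colon|1-z|\le1,\ |z|\notin\bigcup_i(a_i,b_i)\Bigr\}$$
if $p=1$, and intersect this set with $\mathbb R$ if $p=2$. Let $\mathcal P$ be the set of real polynomials $q$ of degree at most $n$ with $q(0)=1$. Put
$$\varepsilon_*:=\min_{q\in\mathcal P}\max_{z\in E}|zq(z)|.$$
The minimum is attained because $E$ is compact and contains $[1,2]$. We show that $\varepsilon_*\le\varepsilon$.

At a minimizer, zero is a convex combination of the gradients, on the affine space $\mathcal P$, of finitely many of the active convex functions $q\mapsto|zq(z)|^2$. Thus there are $z_1,\dots,z_\nu\in E$ and weights $w_j\ge0$ with sum one such that
$$\sum_jw_j|z_jq(z_j)|^2\ge\varepsilon_*^2\qquad(q\in\mathcal P).$$
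Regard $V:=\mathbb C^\nu$ as a real Euclidean space, and put $L:=\mathrm{diag}(z_j)$ and $h:=(\sqrt{w_j})_j$. We may assume $x_0=0$. For a real linear isometry $U\colon V\to H$, define
$$T(x):=x-UL(U^*x-h).$$
This mapping satisfies Assumption 3.1. It fixes $Uh$, so $R\le1$.

Let $V_j$ be the real span of $Lh,\dots,L^jh$ for $0\le j\le n$, and let $V_{n+1}:=V$. We construct $U$ while the method runs. When $y_j$ is chosen, $U$ has been defined on $V_j$. Extend it to $V_{j+1}$ by sending $V_{j+1}\ominus V_j$ to a subspace orthogonal to $U(V_j)$ and to $y_0,\dots,y_j$.

For the final $U$, we then have $U^*y_j\in V_j$. Consequently, $T(y_j)$ is determined by $U|_{V_{j+1}}$, and all answers are consistent. At the output, $U^*y_n-h=-q(L)h$ for some $q\in\mathcal P$. Therefore
$$\varepsilon\ge\|y_n-T(y_n)\|=\|Lq(L)h\|\ge\varepsilon_*.$$

(ii) *Estimate of the degree.* Take a minimizing $q$, and put
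$$u(z):=\frac1{n+1}\log^+\frac{|zq(z)|}\varepsilon,\qquad M(r):=\max_{|z|\le er}u(z).$$
The function $u$ is subharmonic and vanishes on $E$. Since $q(0)=1$, the maximum modulus principle gives
$$M(r)\ge\frac{1+\log(r/\varepsilon)}{n+1}\qquad(r\ge\varepsilon).\tag{18}$$

Suppose that $[s,t]\subset(0,2]$ meets none of the intervals $(a_i,b_i)$ and that $t\ge2s$. Let $D$ be the closed disc with diameter $[s,t]$ if $p=1$, and the segment $[s,t]$ if $p=2$. Then $D\subset E$. With $\omega:=(2z-s-t)/(t-s)$, the Green function of the complement of $D$ with pole at infinity is
$$g(z)=\log^+|\omega|\quad(p=1),\qquad g(z)=\log\bigl|\omega+\sqrt{\omega^2-1}\bigr|\quad(p=2),$$
where the branch is chosen so that $g\ge0$.

For $|z|\le es$, we have $|\omega+1|\le15s/t$, and hence $g(z)\le C(s/t)^{1/p}$. Also, $g(z)\ge\log(|z|/t)$, because $D\subset\{|z|\le t\}$.

Since $u(z)\le\log|z|+O(1)$ at infinity, the maximum principle gives $u\le g$. For $r\ge t$, it also gives $u\le M(r)g/(1+\log(r/t))$ on $\{|z|\le er\}$. Therefore
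$$M(s)\le C\Bigl(\frac st\Bigr)^{1/p},\qquad M(s)\le\frac{C(s/t)^{1/p}}{1+\log(r/t)}M(r).\tag{19}$$

If $k=0$ or $\varepsilon\ge b_1$, the first estimate for $[\varepsilon,2]$, together with (18), proves the theorem. Assume from now on that $\varepsilon<b_1$.

The first estimate for $[b_1,2]$ gives $M(b_1)\Phi_p(b_1)\le C$. If $0<s\le a_i/2$ and $[s,a_i]$ meets none of the intervals, then
$$\Phi_p(s)=\Phi_p(b_i)\Bigl(1+\log\frac{b_i}{a_i}\Bigr)\Bigl(\frac{a_i}s\Bigr)^{1/p}.$$
The second estimate in (19), with $t=a_i$ and $r=b_i$, thus gives
$$M(s)\Phi_p(s)\le CM(b_i)\Phi_p(b_i).\tag{20}$$
Taking $s=b_{i+1}$ successively shows that $M(b_i)\Phi_p(b_i)\le C^i$ for all $i$.

Let $j$ be the last index with $b_j>\varepsilon$. If $\varepsilon\le a_j/2$, then (18) and (20) give
$$\Phi_p(\varepsilon)\le(n+1)M(\varepsilon)\Phi_p(\varepsilon)\le(n+1)C^{k+1}.$$
Otherwise $a_j/2<\varepsilon<b_j$, and (1) and (18) give
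$$\Phi_p(\varepsilon)\le2\Bigl(1+\log\frac{b_j}\varepsilon\Bigr)\Phi_p(b_j)\le2(n+1)M(b_j)\Phi_p(b_j)\le2(n+1)C^k.$$
This proves the theorem in every case. □

## 4 Examples and Conclusion

**Example 4.1** (A stiff term with weak nonlinear coupling) Let $0\le a<b\le1$. Suppose that $T=I-A$ is nonexpansive, where
$$A(x)=M^*G(Mx)+W(x).$$
Here $M$ is a bounded linear operator, $G$ and $W$ are continuously differentiable, $G$ is $1$-strongly monotone, and $W$ is $a$-Lipschitz. Suppose also that $\|Mh\|^2\ge(a+b)\|h\|^2$ on $(\ker M)^\perp$. Mappings of this form arise when linear constraints are penalized.

We have $\|A'(x)h\|\le a\|h\|$ on $\ker M$ and $\|A'(x)h\|\ge b\|h\|$ on its orthogonal complement. For $a<s<b$, the operator $A'(x)^*A'(x)-s^2I$ is therefore uniformly negative on the first subspace and uniformly positive on the second. A Schur complement shows that it is invertible. Hence $(a,b)$ is a gap. The algorithms need no separate access to $M$, $G$, or $W$.

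**Example 4.2** (Rotating eigenvectors) On $\mathbb R^2$, put
$$\vartheta(x):=\delta\log(1+\|x\|^2),\qquad e(x):=(\cos\vartheta(x),\sin\vartheta(x)),$$
where $0<\delta\le1$. The quantities $\|x\|\|\nabla\vartheta(x)\|$ and $\|x\|^2\|\nabla^2\vartheta(x)\|$ are $O(\delta)$ uniformly in $x$. Hence the Hessian of $\frac12\langle x,e(x)\rangle^2$ differs from $e(x)e(x)^\top$ by at most $C_1\delta$, for an absolute constant $C_1$. Let
$$f(x):=\frac12\langle x,e(x)\rangle^2+C_1\delta\|x\|^2.$$
For small $\delta$, the eigenvalues of $\nabla^2f(x)$ lie in $[C_1\delta,3C_1\delta]\cup[1,2]$, while the leading eigenvector turns through every direction as $x$ varies. Thus the hypothesis of Corollary 3.1 does not force the eigenspaces to stay near any fixed decomposition.

**Example 4.3** (Piecewise smoothness is not enough) Let $\varphi$ be the maximum of finitely many continuous affine functions. Then $\mathrm{prox}_\varphi$ is piecewise affine. On each piece, it is a translation followed by the projection onto the affine set where the active functions agree. The singular values of $I-\mathrm{prox}_\varphi'$ on each piece therefore lie in $\{0,1\}$. For a continuously differentiable mapping, this would give complexity $O(1+\log(1/\varepsilon))$ by Theorem 3.1.

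In infinite dimensions, however, deterministic methods need $\Omega(\varepsilon^{-1/2})$ evaluations on these mappings. To see this, take a method with $n$ evaluations, and apply Theorem 3.3 with $k=0$ and $p=2$ to the method run on $(I+T)/2$. We obtain a proximity operator $S=\mathrm{prox}_g$ on which the output has residual greater than $R/(C(n+1)^2)$.

Let $y_0,\dots,y_n$ be the queries and the output, and let $y_{n+1}$ be the fixed point of $S$ nearest to $x_0$. Define
$$\varphi(x):=\max_{0\le j\le n+1}\bigl\{g(S(y_j))+\langle y_j-S(y_j),x-S(y_j)\rangle\bigr\}.$$
Then $y_j-S(y_j)\in\partial\varphi(S(y_j))$, so $\mathrm{prox}_\varphi$ agrees with $S$ at all these points. The method therefore has the same residual on $\mathrm{prox}_\varphi$, and the initial distance to the fixed point set is no larger.

We have shown that the gain which Krylov methods obtain from finitely many separated spectral gaps holds globally for continuously differentiable nonexpansive mappings, up to a constant factor per gap. This gain is compatible with strong convergence to the nearest fixed point. The gaps must be present at every point, and the gap bounds do not apply to nonsmooth mappings such as the products of projections tested in [20]. Our constants are large and have not been optimized. We leave open whether the factor exponential in $k$ and the squared logarithm in Theorem 3.2 can be removed.
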